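\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bbh}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bbt}{\widetilde{\boldsymbol{\beta}}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bt}{\widetilde{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvep}{\boldsymbol{\varepsilon}}
\newcommand{\lam}{\lambda}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Pr}{\mathbb{P}}
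\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inD}{\overset{\text{d}}{\longrightarrow}}

\title{\bf A least squares proof of the limit theorem for\\ marginal false discovery rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginal false discovery rate measures how much of a lasso model consists of pure noise. Its usual estimator rests on a theorem of Breheny: the statistic that decides whether an uncorrelated noise feature is selected is asymptotically normal. Existing proofs go through the $\sqrt n$-consistency of the lasso, which they cite or assume. We show that this step can be removed. A single subtraction places the statistic within a nonrandom distance of a least squares coefficient, which is exactly normal, and the theorem follows. The same argument gives finite-sample bounds and covers data-dependent tuning and the MCP and SCAD penalties. We also show that the nonsingularity condition implicit in the original theorem cannot be dropped.
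\end{abstract}

\section{Introduction}

The lasso \citep{Tibshirani1996} returns a list of selected features, and some of them are usually there by accident. \citet{Breheny2019} proposed estimating how many are unrelated to the outcome, even indirectly, and called their proportion the {\em marginal false discovery rate} (mFDR). Feature $j$ is selected when its inner product $\x_j'\br_j$ with the partial residuals crosses a threshold, so the estimate requires the null distribution of that inner product. The main theorem of that paper (Theorem 2 in the arXiv version) supplies it: for uncorrelated noise features, the distribution is asymptotically the same as under an orthonormal design.

The original proof starts from the decomposition, valid when $\beta_j=0$,
\begin{equation}\label{eq:old}
\tfrac{1}{\sqrt n}\x_j'\br_j=\tfrac{1}{\sqrt n}\x_j'\bvep+\big(\tfrac1n\x_j'\X_{-j}\big)\sqrt n\,(\bb_{-j}-\bbh_{-j}),
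\end{equation}
in the notation of Section~\ref{Sec:setup}. The last term contains the estimation error of the lasso, and the substance of the proof is that this error is $O_p(n^{-1/2})$. That fact is taken from the penalized likelihood theory of \citet{Fan2001}; it also follows from the limit theorem of \citet{Knight2000}. Later work keeps the same structure. \citet{Miller2019} extend the result to likelihood models and list $\sqrt n$-consistency as an assumption, and \citet{Miller2018} rely on it in their treatment of local false discovery rates.

A separate literature relates the lasso to least squares. The debiased lasso \citep{Zhang2014,vandeGeer2014,Javanmard2014} corrects the estimate by applying an approximate inverse of the Gram matrix to the residual correlations. It is well known that the exact inverse returns the least squares estimate, and \citet{Ewald2020} describe the correspondence between the two estimators completely. That identity is the one idea I borrow.

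This paper observes that $\frac1n\x_j'\br_j$ is a correction of the same form, with the identity matrix in place of the inverse Gram matrix. For an uncorrelated noise feature, the $j$th rows of these two matrices agree in the limit. Comparing the statistic with the least squares coefficient, instead of with $\frac1n\x_j'\bvep$, therefore proves the theorem without examining the estimation error of the lasso at all. The complete proof occupies the first few lines of the Appendix.

\section{Partial residuals and least squares}
\label{Sec:setup}

Let $\y=\X\bb+\bvep$, where $\X$ is a fixed $n\times p$ matrix and $\bvep\sim N(\zero,\sigma^2\I)$ with $\sigma>0$. The columns $\x_k$ are centered and satisfy $\x_k'\x_k=n$. Centering $\y$ as well changes nothing below, since it does not change $\X'\y$. For $\lam\ge0$, let $\bbh$ be any minimizer over $\mathbf b$ of
\[
\frac{1}{2n}\norm{\y-\X\mathbf b}_2^2+\lam\norm{\mathbf b}_1 .
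\]
The residuals are $\br=\y-\X\bbh$ and the partial residuals are $\br_j=\y-\X_{-j}\bbh_{-j}$, where the subscript $-j$ omits feature $j$. Write $\bC=\frac1n\X'\X$ and $\bg=\frac1n\X'\br$.

Adding $t$ to $\bh_k$ changes the loss by $-tg_k+t^2/2$ and the penalty by at most $\lam\abs t$. Letting $t\to0$ from either side gives the familiar Karush--Kuhn--Tucker (KKT) bound
\begin{equation}\label{eq:kkt}
\abs{g_k}\le\lam\qquad\text{for all }k .
\end{equation}
If $\bh_k\ne0$, the objective is differentiable in that coordinate and $g_k=\lam\,\mathrm{sign}(\bh_k)$. Since $\frac1n\x_j'\br_j=\bh_j+g_j$, feature $j$ is selected ($\bh_j\neq0$) exactly when $\frac1n\abs{\x_j'\br_j}>\lam$.

\subsection{Orthonormal case}

When $\bC=\I$, we have $\frac1n\x_j'\br_j=\frac1n\x_j'\y$. This quantity is both the marginal regression coefficient of feature $j$ and its coefficient in the full least squares fit. The second reading is the useful one for other designs, because the full fit removes the other columns exactly, whatever coefficients the lasso has given them.

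\subsection{General case}
\label{Sec:general}

Suppose only that $\bC$ is invertible. Let $\bbt=(\X'\X)^{-1}\X'\y$ be the least squares estimate, $\be_j$ the $j$th coordinate vector, and $\bth=\bC^{-1}\be_j$. The first half of the proof of Theorem~\ref{Thm:main} shows that
\begin{equation}\label{eq:bound}
\Big\lvert\tfrac1n\x_j'\br_j-\bt_j\Big\rvert\le\lam\norm{\be_j-\bth}_1 .
\end{equation}
This holds for every $\y$ and every $\lam$, and the right side involves neither $\bb$ nor the errors.

\section{Independent noise features}

The bound \eqref{eq:bound} is useful whenever $\bth$ is close to $\be_j$, as it is for a noise feature that is asymptotically uncorrelated with all the others. Section~\ref{Sec:theory} states the resulting theorem, and Section~\ref{Sec:ext} records what else its proof provides.

\subsection{Theory}
\label{Sec:theory}

As in \citet{Breheny2019}, $p$ is fixed and the features are divided into sets $\cA$ and $\cN$, with $\beta_j=0$ on $\cN$ and
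\begin{equation}\label{eq:limit}
\bC\longrightarrow\Sigma=\begin{bmatrix}\Sigma_\cA&\zero\\ \zero&\Sigma_\cN\end{bmatrix}\qquad\text{as }n\to\infty .
\end{equation}

\begin{theorem}[\citealp{Breheny2019}]\label{Thm:main}
Let $\Sigma_\cN=\I$, let $\Sigma_\cA$ be nonsingular, and let $\lam=\lam_n$ with $\sqrt n\lam_n$ bounded. Then for each $j\in\cN$,
\[
\frac{1}{\sqrt n}\x_j'\br_j\inD N(0,\sigma^2).
\]
\end{theorem}

Nonsingularity of $\Sigma_\cA$ is not written in the original statement. It enters through the appeal to \citet{Fan2001}, whose regularity conditions require a positive definite information matrix, here $\Sigma/\sigma^2$. Nothing is lost by making it explicit: Section~\ref{Sec:sing} shows that the statement is false for every singular $\Sigma_\cA$.

\subsection{Extensions}
\label{Sec:ext}

First, the proof is quantitative. If $\bC$ is invertible and $\beta_j=0$, then $\bt_j\sim N(0,\sigma^2\theta_j/n)$. With $\Delta=\norm{\be_j-\bth}_1$, the selection rule and \eqref{eq:bound} give
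\[
2\Phi\left(-\frac{\sqrt n\lam(1+\Delta)}{\sigma\sqrt{\theta_j}}\right)\le\Pr(\bh_j\ne0)\le2\Phi\left(-\frac{\sqrt n\lam(1-\Delta)}{\sigma\sqrt{\theta_j}}\right)
\]
for any fixed $\lam$. Summing over $j\in\cN$, each with its own $\bth$ and $\Delta$, brackets the expected number of false discoveries. For an orthonormal design, both sides reduce to $2\Phi(-\sqrt n\lam/\sigma)$, the formula on which the mFDR estimator is built.

Second, because \eqref{eq:bound} holds for all $\y$ and $\lam$, the tuning parameter in Theorem~\ref{Thm:main} may depend on the data, provided $\sqrt n\lam_n$ is bounded in probability. The design may also be random, if it is independent of $\bvep$ and \eqref{eq:limit} holds in probability. In that case $\bC$ is invertible with probability tending to one, $\bth\to\be_j$ in probability, and $\sqrt n\bt_j/\sqrt{\theta_j}$ is exactly $N(0,\sigma^2)$ given any $\X$ of full rank.

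Third, the proof uses no property of $\bbh$ other than \eqref{eq:kkt}, whose derivation applies to any local minimizer under a penalty that is $\lam$-Lipschitz in each coordinate. Theorem~\ref{Thm:main} therefore holds for every local minimizer under SCAD \citep{Fan2001} or MCP \citep{Zhang2010}.

\section{Collinear features}
\label{Sec:sing}

A singular $\Sigma_\cA$ can arise from exact or from approximate collinearity. Exact collinearity within $\cA$ is harmless. Suppose that some columns in $\cA$ are linear combinations of the other columns in $\cA$, and that deleting them leaves a nonsingular limit in \eqref{eq:limit}. Rewriting $\X\bb$ and $\X\bbh$ in terms of the retained columns changes neither $\br$, nor $\br_j$, nor the coefficients in $\cN$. Thus \eqref{eq:kkt} still holds, and the proof of Theorem~\ref{Thm:main} applies to the reduced design.

In particular, the conclusion holds for arbitrary $\Sigma_\cA$ if $\X$ is obtained by standardizing an i.i.d.\ sample, independent of $\bvep$, from a population with correlation matrix $\Sigma$. The reason is that a linear dependence in the population holds almost surely in the sample. Condition \eqref{eq:limit} by itself, however, also admits nearly singular designs of the kind considered by \citet{Knight2000}, and for these the conclusion can fail.

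\begin{theorem}\label{Thm:sing}
Let $\Sigma_\cN=\I$, let $\Sigma_\cA$ be any singular correlation matrix, and let $\lam_n$ be any sequence with $\sqrt n\lam_n$ bounded. Take $j\in\cN$ and $\beta_k=1$ for all $k\in\cA$. Then there are standardized designs of full column rank, satisfying \eqref{eq:limit}, for which $\frac1{\sqrt n}\x_j'\br_j$ does not converge in distribution to $N(0,\sigma^2)$.
\end{theorem}

To see how this happens, think of two nearly identical features in $\cA$. A noise feature can be almost uncorrelated with each of them and still be strongly correlated with their small difference. Its least squares variance is then inflated, and the lasso statistic inherits the heavier tails.

\section{Discussion}

The proof of Theorem~\ref{Thm:main} uses the KKT bound, the continuity of matrix inversion, the distribution of a least squares coefficient, and Slutsky's theorem. The original argument is also brief on the page, but only because it imports a consistency theorem. The cheapest way I know to prove that theorem is from the identity $\bbt=\bbh+\bC^{-1}\bg$. Doing so already takes the KKT bound, the convergence of $\bC^{-1}$ and the distribution of $\bbt$, and one must then still derive \eqref{eq:old} and treat its two terms. The present proof finishes directly from the $j$th coordinate of the identity, so both the consistency step and the decomposition disappear.

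The comparison with least squares also explains why the theorem is true. To first order, the lasso selects an uncorrelated noise feature when its ordinary $z$-statistic exceeds $\sqrt n\lam/\sigma$ in absolute value, and the mFDR estimator counts the expected rejections of that test. Like the original theorem, this account concerns the low-dimensional setting. It does not explain the accuracy of the estimator in simulations with $p>n$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
For large $n$, $\bC$ is invertible. Let $\bbt$ be the least squares estimate and $\bth=\bC^{-1}\be_j$. Regressing $\br_j=\x_j\bh_j+\br$ on $\x_j$, and $\y=\X\bbh+\br$ on $\X$, gives
\[
\tfrac1n\x_j'\br_j=\bh_j+g_j,\qquad \bbt=\bbh+\bC^{-1}\bg .
\]
Subtracting the $j$th coordinate of the second equation from the first cancels $\bh_j$:
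\begin{equation}\label{eq:id}
\tfrac1n\x_j'\br_j-\bt_j=(\be_j-\bth)'\bg .
\end{equation}
By \eqref{eq:kkt}, the right side is at most $\lam_n\norm{\be_j-\bth}_1$ in absolute value.

Since $\Sigma\be_j=\be_j$, we have $\bth\to\Sigma^{-1}\be_j=\be_j$. As $\sqrt n\lam_n$ is bounded, it follows that $\frac1{\sqrt n}\x_j'\br_j-\sqrt n\bt_j\to0$. Finally, $\beta_j=0$ gives $\sqrt n\bt_j\sim N(0,\sigma^2\theta_j)$, and $\theta_j\to1$. Slutsky's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:sing}]
Let $\ba$ be a unit vector with $\Sigma_\cA\ba=\zero$, and put $\delta=n^{-1/4}$ and $K=\sup_n\sqrt n\lam_n$. Define a symmetric matrix $\bC$ by
\[
\bC_{\cA\cA}=(1-\delta)\Sigma_\cA+\delta\I,\qquad \bC_{\cA j}=\sqrt{\delta/2}\;\ba,\qquad \bC_{\cN\cN}=\I,
\]
with $\bC_{\cA k}=\zero$ for the other $k\in\cN$. It has unit diagonal and tends to $\Sigma$. Because $\sqrt{2\delta}\,st\le\frac34\delta s^2+\frac23t^2$, every vector $\bv$ satisfies
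\[
\bv'\bC\bv\ge\delta\norm{\bv_\cA}_2^2+\norm{\bv_\cN}_2^2-\sqrt{2\delta}\,\norm{\bv_\cA}_2\abs{v_j}\ge\tfrac\delta4\norm{\bv}_2^2 .
\]
For $n>p$, take $\X=\sqrt n\,\mathbf U\bC^{1/2}$, where $\mathbf U$ has $p$ orthonormal columns orthogonal to the constant vector. This design is standardized, has full rank, and has $\frac1n\X'\X=\bC$. Direct multiplication shows that $\bth=\bC^{-1}\be_j$ has $\bth_\cA=-\sqrt{2/\delta}\,\ba$, $\theta_j=2$, and all other entries zero.

The eigenvalue bound and \eqref{eq:kkt} give
\[
\mathbb E\norm{\bbt-\bb}_2^2\le\frac{4p\sigma^2}{n\delta}\to0,\qquad
\norm{\bbh-\bbt}_2=\norm{\bC^{-1}\bg}_2\le\frac{4K\sqrt p}{\delta\sqrt n}\to0 .
\]
Hence, with probability tending to one, every $k\in\cA$ has $\bh_k>0$ and so $g_k=\lam_n$. On that event \eqref{eq:id}, which needs only invertibility of $\bC$, reads
\[
\tfrac1{\sqrt n}\x_j'\br_j=\sqrt n\bt_j+m_n-\sqrt n\,g_j,\qquad m_n=-\sqrt n\lam_n\sum_{k\in\cA}\theta_k .
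\]
Here $\sqrt n\bt_j\sim N(0,2\sigma^2)$, the shift $m_n$ is nonrandom, and $\abs{\sqrt n\,g_j}\le K$. Using the tail of $\sqrt n\bt_j$ on the same side as $m_n$, we obtain for every $t>0$
\[
\liminf_{n\to\infty}\Pr\left(\tfrac1{\sqrt n}\abs{\x_j'\br_j}>t\right)\ge\Phi\left(-\frac{t+K}{\sqrt2\,\sigma}\right).
\]
As $t\to\infty$, the logarithm of the right side is asymptotic to $-t^2/(4\sigma^2)$, whereas that of $2\Phi(-t/\sigma)$ is asymptotic to $-t^2/(2\sigma^2)$. The right side therefore exceeds $2\Phi(-t/\sigma)$ for large $t$, which rules out the limit $N(0,\sigma^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Breheny(2019)]{Breheny2019}
Breheny, P. (2019). Marginal false discovery rates for penalized regression models. {\em Biostatistics} {\bf 20} 299--314. arXiv:1607.05636.

\bibitem[Ewald and Schneider(2020)]{Ewald2020}
Ewald, K. and Schneider, U. (2020). On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. {\em Electronic Journal of Statistics} {\bf 14} 944--969. arXiv:1708.09608.

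\bibitem[Fan and Li(2001)]{Fan2001}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\em Journal of the American Statistical Association} {\bf 96} 1348--1360.

\bibitem[Javanmard and Montanari(2014)]{Javanmard2014}
Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. {\em Journal of Machine Learning Research} {\bf 15} 2869--2909.

\bibitem[Knight and Fu(2000)]{Knight2000}
Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. {\em Annals of Statistics} {\bf 28} 1356--1378.

\bibitem[Miller and Breheny(2018)]{Miller2018}
Miller, R. and Breheny, P. (2018). Feature-specific inference for penalized regression using local false discovery rates. arXiv:1809.05497.

\bibitem[Miller and Breheny(2019)]{Miller2019}
Miller, R. and Breheny, P. (2019). Marginal false discovery rate control for likelihood-based penalized regression models. {\em Biometrical Journal} {\bf 61} 889--901. arXiv:1710.11459.

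\bibitem[Tibshirani(1996)]{Tibshirani1996}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\em Journal of the Royal Statistical Society, Series B} {\bf 58} 267--288.

\bibitem[van de Geer et~al.(2014)]{vandeGeer2014}
van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. {\em Annals of Statistics} {\bf 42} 1166--1202.

\bibitem[Zhang(2010)]{Zhang2010}
Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. {\em Annals of Statistics} {\bf 38} 894--942.

\bibitem[Zhang and Zhang(2014)]{Zhang2014}
Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. {\em Journal of the Royal Statistical Society, Series B} {\bf 76} 217--242.

\end{thebibliography}

\end{document}
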